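# Honest uncertainty quantification for node-sparse variational Bayesian neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node-sparse Bayesian neural networks are fitted by mean-field variational inference. Existing theory bounds their error but does not say whether the uncertainty they report can be believed. We prove a lower bound on the variational predictive variance under the spike-and-slab group lasso and unregularized group horseshoe priors. It holds for deep ReLU networks in which all layers are random and no two consecutive hidden layers are wide. Under an excessive-bias restriction, the variance matches the oracle risk up to logarithmic factors, so a ball built from the predictive mean and variance is an honest and adaptive confidence set. For almost every Hölder function of unknown smooth features, this ball has coverage tending to one and nearly minimax radius. The slab matters: at any fixed depth, a Gaussian slab or a horseshoe with a fixed regularization constant can be overconfident by a power of the sample size.

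## 1 Introduction

Spike-and-slab priors can delete single edges of a Bayesian neural network (BNN) [3, 4] or whole nodes [1, 2]. Only node deletion makes the weight matrices smaller. Jantre, Bhattacharya and Maiti [1] proposed two node-selection priors, the spike-and-slab group lasso (SS-GL) and group horseshoe (SS-GHS), to replace the Gaussian slab (SS-IG) of [2]. One of their motives, following [5], is the poor predictive uncertainty of Gaussian slabs under factorized variational families. Their theorems, however, are upper bounds on contraction rates. Such bounds cannot rank two priors. They also do not address uncertainty, since a point mass at a good estimator satisfies them.

We ask whether the predictive variance of the fitted network is large enough to account for its squared error. Mean-field approximations are known to understate the variances of parameters [13]. Nor can an answer be inherited from the exact posterior, because the available bounds on the divergence between the two distributions grow polynomially in the sample size.

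We show that the answer is yes, up to logarithmic factors, for both shrinkage priors, and that it can be no for the Gaussian slab. The difference comes from a heavy-tailed global scale, which both shrinkage priors have and the Gaussian slab lacks.

### 1.1 Related Work

**Coverage for neural networks.** Variational contraction rates are proved in [1–4, 6, 7]. Franssen and Szabó [8] obtain coverage with known smoothness, sample splitting and a prior on the last layer only. The closest work is that of Ohn [9], who builds honest adaptive balls from the exact posterior of a deep network. Ohn notes that no lower bound on the spread of that posterior is known, and avoids the issue by adding a complexity term to the radius or an extra Gaussian component to the prior. We bound the spread itself, for the variational posterior.

Adaptive confidence sets require a restriction on the truth [10]. Ours is a version of Belitser's excessive-bias restriction [11], close to the complexity polish of [9]. We verify it by a counting argument of the kind used in [9]. Logarithmic inflation is already needed for some linear sieve priors [12].

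**Variational uncertainty.** Wide mean-field networks with Gaussian priors can revert to the prior [14]. In conjugate linear regression, mean-field inference overstates the average predictive variance at the training inputs [15]. Coverage is also known for certain variational Gaussian process approximations [16]. The last two results rely on explicit Gaussian formulas, which are unavailable when hidden layers are learned.

### 1.2 Our Contributions

- We prove that a variational distribution with many nodes, small risk and very small predictive variance cannot be close to optimal (Theorem 1).
- We deduce two-sided variance bounds and honest adaptive confidence balls for SS-GL and SS-GHS (Theorem 2 and Corollary 3). The radius adapts to smoothness and intrinsic dimension (Theorem 4).
- We give functions that SS-GL and SS-GHS cover, and that slabs of bounded variance miss even after polynomial inflation (Theorem 5).

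## 2 Preliminaries

### 2.1 Bayesian Neural Networks

The pairs $(x_i,y_i)$, $i\le n$, are i.i.d., with $x_i\sim P_X$ on $[0,1]^p$. Given $x$, the response has density $\exp\{y\eta_0(x)-b(\eta_0(x))\}$ with respect to a fixed measure. We take $b(u)=u^2/2$ for Gaussian regression or $b(u)=\log(1+e^u)$ for binary classification, and assume $\|\eta_0\|_\infty\le B$.

In both cases $0<c\le b''\le1$ on $[-B,B]$, and the residuals $e_i=y_i-b'(\eta_0(x_i))$ are conditionally $1$-sub-Gaussian. We write $\|\cdot\|_2$ for the $L^2(P_X)$ norm, $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product, and $\ell=\log n$.

A network with hidden widths $k_1,\dots,k_L$ and activation $\psi(u)=u_+$ is
$$h_0=x,\qquad h_l=\psi\big(W_l(1,h_{l-1})\big),\qquad \eta_\theta(x)=\operatorname{clip}_{[-B,B]}\big(W_{L+1}(1,h_L)\big).$$
Each hidden or output node $v$ has a row $w_v\in\mathbb R^{D_v}$ of incoming weights, bias included. A hidden node is *active* if $w_v\ne0$. Let $s_l$ count the active nodes of layer $l$, and put $s(\theta)=\sum_{l=1}^Ls_l$. As in [1], the cost of a prediction is $\mathrm{FLOPs}(\theta)=\sum_{l=1}^{L+1}(s_{l-1}+1)s_l$, where $s_0=p$ and $s_{L+1}=1$. We call the weights counted in this sum *live*.

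### 2.2 Variational Inference

Let $\mathcal N(\eta)=\sum_i\{b(\eta(x_i))-y_i\eta(x_i)\}$. For a prior $\pi$ and a family $\mathcal Q$, the negative evidence lower bound (ELBO) is, up to a constant,
$$\mathcal L(q)=E_q\mathcal N(\eta_\theta)+\mathrm{KL}(q),\qquad \mathrm{KL}(q)=d_{\rm KL}(q,\pi).$$
A *variational posterior* is any $q^*\in\mathcal Q$ with $\mathcal L(q^*)\le\inf_{\mathcal Q}\mathcal L+1$. The likelihood is not tempered.

## 3 Structured Sparsity: Priors and Variational Family

**Prior:** Given scale variables, the rows are independent, with
$$w_v\mid z_v\sim(1-z_v)\delta_0+z_vN(0,T_vI),\qquad z_v\sim\mathrm{Ber}(\lambda).$$
The output node has $z_v=1$. Writing $G(a,\beta)$ for the Gamma law with shape $a$ and rate $\beta$, the slabs of [1, 2] are as follows.

- **SS-GL:** $T_v=\sigma_0^2\tau_v^2$, with $\tau_v^2\mid\varsigma^2\sim G(a_v,\varsigma^2/2)$, $a_v=(D_v+1)/2$ and $\varsigma^2\sim G(a_0,b_0)$.
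- **SS-GHS:** $T_v=\sigma_0^2U_v$ and $U_v=\tau_{v,a}\tau_{v,b}\zeta_a\zeta_b$. The variables $\tau_{v,a}$, $1/\tau_{v,b}$, $\zeta_a/d_0^2$ and $1/\zeta_b$ are independent $G(1/2,1)$. This is the case $c_{\rm reg}=\infty$ of [1].
- **Regularized SS-GHS:** $T_v=\sigma_0^2c_{\rm reg}^2U_v/(c_{\rm reg}^2+U_v)$, with $c_{\rm reg}<\infty$.
- **SS-IG:** $T_v=\sigma_0^2$.

**Variational family:** We use the family $\mathcal Q$ of [1]. The pairs $(z_v,w_v)$ are independent, with
$$w_v\mid z_v\sim(1-z_v)\delta_0+z_vN(\mu_v,\operatorname{diag}\sigma_v^2),\qquad z_v\sim\mathrm{Ber}(\gamma_v).$$
Here $\sigma_{vi}>0$, $\gamma_v\in[0,1]$, and $\gamma_v=1$ at the output. The scale variables are independent log-normals, independent of the weights. Their joint law is denoted by $Q$.

**ELBO:** Put $\omega_v=E_Q[1/T_v]$ and $\mathrm{kl}(\gamma)=d_{\rm KL}(\mathrm{Ber}(\gamma),\mathrm{Ber}(\lambda))$. Let $H(Q)$ be the divergence of $Q$ from the prior of the scales, and let $H_0=\inf_QH(Q)$. The chain rule gives
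$$\mathrm{KL}(q)=\sum_{v\ \rm hidden}\mathrm{kl}(\gamma_v)+\sum_{v,i}\gamma_vK_{vi}+H(Q),\tag{1}$$
$$K_{vi}=\tfrac12E_Q\log T_v-\log\sigma_{vi}+\tfrac12\omega_v(\mu_{vi}^2+\sigma_{vi}^2)-\tfrac12\ \ge0.\tag{2}$$

## 4 Uncertainty of Structurally Sparse BNNs: Theory

We work under three conditions.

- **A.1** $L\le n$ and all $k_l\le n$. For some $\kappa$ with $\max(p,2)\le\kappa\le n$, we have $\min(k_l,k_{l+1})\le\kappa$ for $1\le l<L$.
- **A.2** $B,\sigma_0,a_0,b_0,d_0$ and $c_{\rm reg}$ do not depend on $n$.
- **A.3** $\lambda=e^{-\Lambda}$, where $\Lambda=C_0\kappa L\ell^2$ and $C_0\ge1$ is a sufficiently large constant depending on $B$.

A hidden layer with $k_l>\kappa$ is *wide*, and so are its nodes. The remaining nodes, including the output, are *narrow*. Condition A.1 forbids an edge between two wide nodes. It allows shallow networks and deep networks that alternately expand and contract, and it implies
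$$s(\theta)\le\mathrm{FLOPs}(\theta)\le3\kappa s(\theta)+1.\tag{3}$$
The case of interest is that $\kappa$ and $L$ are at most powers of $\ell$.

Constants $c,C>0$ depend only on the constants in A.2 and A.3, and $n$ is large in terms of these. In Theorems 4 and 5 they may also depend on the objects fixed in the statement.

For $q\in\mathcal Q$, define the predictive mean, predictive variance, risk and expected size:
$$\bar\eta_q=E_q\eta_\theta,\quad V(q)=\frac1n\sum_i\operatorname{Var}_q\eta_\theta(x_i),\quad R(q)=E_q\|\eta_\theta-\eta_0\|_n^2,\quad S(q)=E_qs(\theta).$$

### 4.1 Predictive variance and coverage of SS-GL and SS-GHS

Put $\Gamma_n=\kappa^4L\ell^4$. The main inequality needs no assumption on $\eta_0$ beyond boundedness.

**Theorem 1.** *Let A.1–A.3 hold, with the SS-GL or SS-GHS prior. With probability at least $1-C/n$, every $q\in\mathcal Q$ satisfies*
$$\mathcal L(q)-\inf_{\mathcal Q}\mathcal L\ \ge\ c\,\frac{S(q)+1}{\Gamma_n}-C\sqrt{\big(nV(q)+1\big)\big(nR(q)+\Lambda(S(q)+1)\big)}.$$

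Let $\mathcal F_m=\{\eta_\theta:s(\theta)\le m\}$. Let $\mathcal F_m^\circ$ be the subclass with all weights bounded by $e^{\ell^2}$. Define
$$\epsilon_n^2=\min_{m\ge0}\Big\{\min_{\eta\in\mathcal F_m^\circ}\|\eta-\eta_0\|_2^2+\frac{\Lambda(m+1)}n\Big\},$$
$$m_n=\min\Big\{m:\inf_{\eta\in\mathcal F_m}\|\eta-\eta_0\|_2^2\le\ell\epsilon_n^2\Big\},\qquad \rho_n(\eta_0)=\frac{n\epsilon_n^2}{\Lambda(m_n+1)}.$$
Thus $\epsilon_n$ is the oracle rate, and $m_n$ is the size of the smallest network that nearly attains it. The *excessive-bias ratio* $\rho_n\ge1$ compares the oracle risk with the stochastic error of a network of that size.

**Theorem 2.** *In the setting of Theorem 1, with probability at least $1-C/n$, every variational posterior satisfies*
$$R(q^*)+E_{q^*}\|\eta_\theta-\eta_0\|_2^2+\frac{\Lambda S(q^*)}n\le C\epsilon_n^2,\tag{4}$$
$$\frac{c\,\epsilon_n^2}{(\Gamma_n\Lambda\rho_n)^2}\ \le\ V(q^*)+\frac1n\ \le\ C\epsilon_n^2.\tag{5}$$

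The oracle inequality (4) is of a familiar type. The new part is the lower bound in (5). For an inflation factor $M_n\ge1$, consider
$$\mathcal C_n=\big\{\eta:\|\eta-\bar\eta_{q^*}\|^2\le M_n\big(V(q^*)+1/n\big)\big\},$$
where the norm is either $\|\cdot\|_n$ or $\|\cdot\|_2$. In the empirical norm, Markov's inequality shows that $\mathcal C_n$ has variational probability at least $1-1/M_n$.

**Corollary 3.** *In the setting of Theorem 1, let $\rho\ge1$, possibly depending on $n$, and let $M_n\ge C(\Gamma_n\Lambda\rho)^2$. Then*
$$\inf_{\eta_0:\ \rho_n(\eta_0)\le\rho}P_{\eta_0}(\eta_0\in\mathcal C_n)\ge1-C/n.$$
*For every $\eta_0$ bounded by $B$, the radius of $\mathcal C_n$ is at most $C\sqrt{M_n}\,\epsilon_n$ with probability at least $1-C/n$.*

The restriction on $\rho_n$ holds for typical functions. Fix $\alpha>0$, $d\le p$, and a function $g$ in the Hölder space $C^\alpha([0,1]^d)$ with $\|g\|_\infty<B$. Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$. For independent uniform signs $\vartheta_{jk}$, set
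$$g_\vartheta(u)=g(u)+a\sum_{j\ge1}j^{-2}2^{-j\alpha}\sum_{k\in\{0,\dots,2^j-1\}^d}\vartheta_{jk}\,\varphi(2^ju-k).$$
The perturbation has $C^\alpha$ norm $O(a)$, uniformly in $\vartheta$. Here $a>0$ is any constant small enough that $\|g_\vartheta\|_\infty\le B$ for all signs.

**Theorem 4.** *Let $P_X$ be uniform. Take $\kappa=2p+10$ and $L=\lceil\ell^2\rceil$, with $k_l=n$ for odd $l$ and $k_l=\kappa$ for even $l$. Use SS-GL or SS-GHS under A.2–A.3. Let $F:[0,1]^p\to[0,1]^d$ be $C^\infty$, with Jacobian of rank $d$ at some interior point. For almost every $\vartheta$ and all large $n$, the function $\eta_0=g_\vartheta\circ F$ satisfies*
$$\epsilon_n^2\le C\ell^4n^{-2\alpha/(2\alpha+d)},\qquad\rho_n\le C\ell^{4+9d/(2\alpha)}.$$
*Moreover, with probability at least $1-C/n$:*

1. *$V(q^*)$ equals $n^{-2\alpha/(2\alpha+d)}$, and $E_{q^*}\mathrm{FLOPs}$ equals $n^{d/(2\alpha+d)}$, up to powers of $\ell$;*
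2. *for $M_n=\ell^{\log\ell}$, the ball $\mathcal C_n$ contains $\eta_0$ and has radius $n^{-\alpha/(2\alpha+d)+o(1)}$.*

The exponent is the minimax one in dimension $d$, and the procedure uses none of $\alpha$, $d$ and $F$. If a lower bound on $\alpha$ is given, a fixed power of $\ell$ suffices for $M_n$.

### 4.2 Overconfidence of slabs with bounded variance

**Theorem 5.** *Let A.1–A.3 hold with $p,L,\kappa$ fixed, $k_1\ge3$ and $P_X$ uniform. Put $\iota=1/(2p(L+2))$ and*
$$\eta_0(x)=B\big(1-n^{1-\iota}|x^{(1)}-\tfrac12|\big)_+,$$
*where $x^{(1)}$ is the first coordinate. Under SS-IG or regularized SS-GHS, with probability tending to one, every variational posterior satisfies*
$$V(q^*)\le C\ell^2/n,\qquad\|\bar\eta_{q^*}-\eta_0\|^2\ge c\,n^{\iota-1}$$
*in both norms. Hence the coverage of $\mathcal C_n$ tends to zero whenever $M_n\le n^{\iota/2}$. On the other hand, $\rho_n(\eta_0)\le L+3$, so under SS-GL and SS-GHS the coverage tends to one with $M_n=C\ell^{12}$.*

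The estimation rates are separated too: by (4), both shrinkage priors estimate this $\eta_0$ with squared error $O(\ell^2/n)$.

### 4.3 Discussion of the proofs

The expected log-likelihood depends only on the law of $\eta_\theta(x)$ at one input at a time, as in the local reparameterization of [17]. We modify any $q$ so that $\mathrm{KL}(q)$ falls by about $S(q)/\Gamma_n$, while the probabilities under each of these laws grow by at most a constant factor, up to a negligible error. The joint law of the weights may change drastically. The loss of fit is nevertheless controlled by the original variance $V(q)$. If that variance is too small, the modification improves the ELBO.

Three modifications are needed, depending on the weights that leave wide nodes.

- If many of these weights have variance well below the prior's, we increase their variance.
- If many have appreciable means, we enlarge the global prior scale and use the homogeneity of ReLU. This move needs the heavy-tailed scale.
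- Otherwise the wide nodes act mainly through the variance they send forward. We then double or erase their outgoing means at random, as in Maurey's sampling argument [19], and relax the nodes whose means were erased.

**Remark 6.** The proof of Theorem 2 also allows an optimization error of $c(m_n+1)/\Gamma_n$ in the ELBO, for small $c$. In Theorem 4 this tolerance is a positive power of $n$.

## 5 Conclusion

Mean-field inference with SS-GL or SS-GHS yields adaptive confidence balls from the predictive mean and variance alone, without sample splitting or a complexity correction. At this resolution the lasso and horseshoe slabs have the same guarantees. At fixed depth, both are polynomially separated from slabs of bounded variance.

## 6 Limitations and Future Work

The inflation factor has order $\kappa^{10}L^4\ell^{12}\rho^2$, so it identifies the correct polynomial scale and is not a practical calibration. The results do not give logarithmic inflation for consecutive layers of polynomial width. They concern clipped ReLU networks and a radius defined by the variance. Quantile-based radii and pointwise intervals are not covered. Finally, A.3 asks for a smaller inclusion probability than the experiments of [1] use.

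## Appendix A. Definitions and General Lemmas

**Definition 7.** For probability laws and $A\ge1$, write $P'\preceq_{A,\varepsilon}P$ if $P'(E)\le AP(E)+\varepsilon$ for all events $E$. Equivalently, $\int f\,dP'\le A\int f\,dP+\varepsilon$ for all measurable $f$ with values in $[0,1]$.

This relation and its composition rules are familiar from differential privacy [18].

**Lemma 8.**

(a) *The relation is preserved by mixing and by applying a common Markov kernel. If $P''\preceq_{A,\varepsilon}P'\preceq_{A',\varepsilon'}P$, then $P''\preceq_{AA',\varepsilon+A\varepsilon'}P$.*

(b) *If $P'\preceq_{A,\varepsilon}P$ and two kernels satisfy $\mathcal K'_u\preceq_{A',\varepsilon'}\mathcal K_u$ for all $u$, then the joint laws satisfy $P'\otimes\mathcal K'\preceq_{AA',\varepsilon+\varepsilon'}P\otimes\mathcal K$.*

(c) *Suppose $|m'-m|\le a_1s$ and $|\log(s'/s)|\le a_2$, with $a_1,a_2\le1$. Then $N(m',s'^2)\preceq_{A,2n^{-8}}N(m,s^2)$ for $A=\exp\{C(a_1\sqrt\ell+a_2\ell)\}$.*

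*Proof.* Part (a) is immediate. For (b), integrate $\mathcal K'_u(E_u)\le\min\{1,A'\mathcal K_u(E_u)\}+\varepsilon'$ against $P'$. For (c), the log density ratio at $m'+s'\xi$ is at most $a_2+\{(a_1+e^{a_2}|\xi|)^2-\xi^2\}/2$. A standard normal satisfies $|\xi|\le4\sqrt\ell$ except with probability $2n^{-8}$. ∎

The next lemma allows many independent variables to be perturbed at once, provided they act only through a few variances.

**Lemma 9.** *Let $t=1/(64\kappa^2\ell^2)$. For at most $n$ indices $j$, let $P_j'\ll P_j$ be laws on $[0,\infty)$, each dominating the other with constants $(1+t/2,\,2n^{-8})$. Suppose $P_j$ has an atom at zero and no other atom. For at most $\kappa$ indices $r$, fix $m_r\in\mathbb R$ and $v_r,c_{rj}>0$, and put*
$$\mathcal K_U=\bigotimes_rN\Big(m_r,\ v_r+\sum_jc_{rj}U_j\Big).$$
*Then $\int\mathcal K_U\,d(\bigotimes_jP_j')\preceq_{C,Cn^{-3}}\int\mathcal K_U\,d(\bigotimes_jP_j)$.*

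*Proof.* We use two Chernoff bounds for a sum $X$ of independent $[0,1]$ variables:
$$P(X\ge2EX+y)\le e^{-y},\qquad P(X\le EX/2)\le e^{-EX/8}.$$

*Step 1: bounded density ratios.* Clip $dP_j'/dP_j$ to $[(1+t/2)^{-1},1+t/2]$ and renormalize. By hypothesis, this moves $P'_j$ by at most $Cn^{-8}$ in total variation. At a total additive cost of $Cn^{-7}$, we may therefore assume
$$(1-t)P_j\le P_j'\le(1+t)P_j.$$

*Step 2: large values.* Let $M=64\kappa\ell^2$, so that $t\kappa M=1$. The function $u\mapsto\sum_jP_j(c_{rj}U>u)$ is continuous on $[0,\infty)$ and tends to zero. Set $u_r=0$ if its value at zero is at most $M$. Otherwise choose $u_r>0$ at which it equals $M$. The sets
$$A_j=\{U:c_{rj}U>u_r\text{ for some }r\}$$
satisfy $\sum_jP_j(A_j)\le\kappa M$.

Let $P_j^\circ$ equal $P_j'$ on $A_j$ and $\beta_jP_j$ on $A_j^c$, where $\beta_j=P_j'(A_j^c)/P_j(A_j^c)$. Then
$$|\beta_j-1|\le t\min\{1,P_j(A_j)/P_j(A_j^c)\}\le2tP_j(A_j).$$
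Under $\bigotimes P_j^\circ$, at most $5\kappa M$ coordinates lie in their sets $A_j$, except with probability $e^{-\kappa M}$. On that event, the density with respect to $\bigotimes P_j$ is at most $e^{5t\kappa M+2t\kappa M}=e^7$. Hence
$$\textstyle\bigotimes P_j^\circ\preceq_{e^7,\,n^{-4}}\bigotimes P_j.\tag{6}$$

*Step 3: small values.* Couple $U'_j\sim P_j'$ and $U_j^\circ\sim P_j^\circ$ maximally, independently over $j$. On $\{U'_j\ne U_j^\circ\}$ both variables lie in $A_j^c$, and each has sub-probability law at most $2tP_j$. Define
$$\Delta_r=\sum_jc_{rj}(U_j'+U_j^\circ)1\{U_j'\ne U_j^\circ\},\qquad\nu_r=\sum_jE_{P_j}\min(c_{rj}U,u_r).$$
If $u_r=0$, then $\Delta_r=0$. Otherwise $\nu_r\ge Mu_r$, the summands of $\Delta_r$ lie in $[0,2u_r]$, and $E\Delta_r\le4t\nu_r$. Also, $\sum_j\min(c_{rj}U_j^\circ,u_r)$ has mean at least $\nu_r/2$. So, except with probability $2n^{-4}$,
$$\Delta_r\le8t\nu_r+8\ell u_r,\qquad\sum_jc_{rj}U_j^\circ\ge\nu_r/4.$$

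Thus, except with probability $2n^{-3}$, all variances in $\mathcal K_{U'}$ and $\mathcal K_{U^\circ}$ agree to relative error $32t+32\ell/M\le1/(\kappa\ell)$. On this event, Lemma 8(b,c) gives $\mathcal K_{U'}\preceq_{C,2n^{-7}}\mathcal K_{U^\circ}$. Average over the coupling and apply (6). ∎

Put $\Lambda_0=\kappa L\ell^2$. The constants in the next lemma depend only on $B$.

**Lemma 10.** *For every probability measure on $[0,1]^p$, the class $\mathcal F_m$ has an $n^{-2}$-net in $L^2$ of log-cardinality at most $C\Lambda_0(m+1)$. Let $\eta^\circ$ attain the minimum defining $\epsilon_n$. With probability at least $1-C/n$, we have $\|e\|_n\le2$ and, for all $m$,*
$$n|\langle e,f-f'\rangle_n|\le C\sqrt{\Lambda_0(m+1)(n\|f-f'\|_n^2+1)}\qquad(f,f'\in\mathcal F_m\cup\{\eta_0\}),\tag{7}$$
$$\|f-f'\|_2^2\le C\|f-f'\|_n^2+C\Lambda_0(m+1)/n\qquad(f\in\mathcal F_m,\ f'\in\{0,\eta_0\}),\tag{8}$$
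$$\|\eta^\circ-\eta_0\|_n^2\le2\|\eta^\circ-\eta_0\|_2^2+C\ell/n.\tag{9}$$

*Proof.* ReLU networks with $W$ parameters and $L+1$ layers have pseudo-dimension at most $CWL\log(W+1)$ [20], and clipping does not increase it. A class bounded by $B$ with pseudo-dimension $D$ has $L^2$ entropy at most $CD\ell$ at radius $n^{-2}$, for every measure [21, Theorem 2.6.7]. There are at most $n^{3m}$ active sets, so (3) gives the first claim.

For (7), condition on the design. Apply the sub-Gaussian tail bound to every pair in an empirical net, and take a union bound over pairs and over $m$. Extend to the whole class using $\|e\|_n\le2$.

For a class bounded by $2B$, Theorem 11.2 of [22] bounds $P(\exists f:\|f\|_2>2\|f\|_n+u)$ by $3e^{-cnu^2}$ times the uniform $L^2$ covering number at radius $\sqrt2u/24$. Taking $nu^2=C\Lambda_0(m+1)$ and summing over $m$ gives (8). Bernstein's inequality gives (9). ∎

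## Appendix B. Requisite Lemmas for Theorems 1 and 2

The first lemma contains everything that we use about the two shrinkage priors.

**Lemma 11 (Scale variables).** *Under SS-GL or SS-GHS:*

(a) *For every admissible $Q$ and $\delta>0$, there is an admissible $Q'$ under which each $T_v$ has the $Q$-law of $e^{2\delta}T_v$, and $H(Q')\le H(Q)+C\delta$.*

(b) *For every $\eta^\circ\in\mathcal F_m^\circ$, there is $q^\circ\in\mathcal Q$ with $S(q^\circ)\le m$, $E_{q^\circ}\|\eta_\theta-\eta^\circ\|_\infty^2\le C/n^2$ and $\mathrm{KL}(q^\circ)\le H_0+C\Lambda(m+1)$.*

*Proof.* Direct integration gives
$$d_{\rm KL}\big(LN(\mu,u^2),G(a,\beta)\big)=-\log u-a(\mu+\log\beta)+\beta e^{\mu+u^2/2}+\mathrm{const}(a).\tag{10}$$
The minimum is attained at $u^2=1/a$ and $\beta e^{\mu+u^2/2}=a$. Its value does not depend on $\beta$.

(a) For SS-GL, multiply every $\tau_v^2$ by $e^{2\delta}$ and $\varsigma^2$ by $e^{-2\delta}$. The conditional divergences of the $\tau_v^2$ are unchanged. By (10), that of $\varsigma^2$ rises by at most $2a_0\delta$. For SS-GHS, multiply $1/\zeta_b$ by $e^{-2\delta}$, at a cost of at most $\delta$.

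(b) Let $\mathcal A$ consist of the active nodes of $\eta^\circ$ and the output. We first find $Q$ with $H(Q)\le H_0+C(m+1)\ell^2$ such that, for $v\in\mathcal A$, the variable $\log T_v$ is normal with mean $3\ell^2+O(\ell)$ and variance at most $4/D_v$.

For SS-GL, let $\log\varsigma^2$ have variance $u_0^2$. The term of $H$ belonging to $v$ equals (10) at $\beta=E\varsigma^2/2$, plus $a_vu_0^2/2$. So $H_0$ is at least the sum over $v$ of the minima of (10). Take $u_0^2=1/\sum_va_v$ and $E\varsigma^2=e^{-3\ell^2}$, and give each $\tau_v^2$ its minimizing law. The divergence of $\varsigma^2$ is then $O(\ell^2)$.

For SS-GHS, $H$ is a sum of separate terms. Minimize those belonging to nodes outside $\mathcal A$. Give all remaining factors log-variance $1/(n+1)$ and log-mean zero, except that $\zeta_b$ has log-mean $3\ell^2$.

Now set $\gamma_v=1\{v\in\mathcal A\}$. The indicators cost at most $m\Lambda+1$. On the weights of $v\in\mathcal A$ that are not live, take $\mu_{vi}=0$ and $\sigma_{vi}^2=1/\omega_v$. These weights do not affect the function, and each has $K_{vi}=\operatorname{Var}(\log T_v)/4\le1/D_v$.

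Center the live weights at those of $\eta^\circ$. Changing each by at most $u\le1$ changes the function uniformly by at most $uD$, where
$$D=(L+1)\{(n+1)(e^{\ell^2}+1)\}^{L+1}.$$
Give them standard deviation $1/(n^2D)$. Gaussian tails and clipping yield the required mean square error. Each live weight has $K_{vi}\le CL\ell^2$, and (3) bounds their number. ∎

At a fixed input $x$, the layers form a Markov chain under $q$. Given the preceding layer $h$, with its constant coordinate appended, the nodes of a layer are independent. The activation of a hidden node $v$ is $z_v\psi(\cdot)$ applied to an independent variable with law
$$N\Big(\sum_i\mu_{vi}h_i,\ \sum_i\sigma_{vi}^2h_i^2\Big).\tag{11}$$
The variance is positive because of the bias. Fix a sufficiently small absolute constant $c_*\le1/10$, and put
$$\delta_1=\frac1{10\kappa L\ell},\qquad\delta_2=\frac{c_*}{\kappa^2\ell^3},\qquad\delta_3=\frac{\delta_2}{8\kappa}.$$

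**Lemma 12 (Relaxing a node).** *Let $j$ be a hidden node with $\gamma_j\ge11\lambda$. One can change $(\gamma_j,\mu_j,\sigma_j)$, without increasing $\gamma_j$, so that $\mathrm{KL}(q)$ falls by at least $\delta_2\gamma_j/4$. For every value of the preceding layer, the old and new laws of the squared activation satisfy the hypotheses on $P_j,P_j'$ in Lemma 9.*

*Proof.* Put $\chi^2=\sum_i\mu_{ji}^2/\sigma_{ji}^2$. By Cauchy–Schwarz, the absolute mean in (11) is at most $\chi$ standard deviations.

*Case 1: $\omega_j\sigma_{ji}^2\le1/2$ for some $i$.* Multiply this $\sigma_{ji}$ by $e^{\delta_2}$. By (2), $K_{ji}$ falls by at least $\delta_2-(e^{2\delta_2}-1)/4\ge\delta_2/4$. The standard deviation in (11) changes by a factor of at most $e^{\delta_2}$.

*Case 2: Case 1 fails and $\chi\ge1$.* Multiply $\mu_j$ by $1-\delta_2/\chi$. Since $\omega_j\|\mu_j\|^2\ge\chi^2/2$, the sum $\sum_iK_{ji}$ falls by at least $\delta_2\chi/4$. The mean in (11) moves by at most $\delta_2$ standard deviations.

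In both cases, Lemma 8(c) gives domination in both directions with factor $e^{C\delta_2\ell}\le1+t/2$.

*Case 3: Case 1 fails and $\chi<1$.* Multiply $\gamma_j$ by $1-\delta_2$. By convexity, $\mathrm{kl}(\gamma_j)$ falls by at least
$$\delta_2\gamma_j\log\{\gamma_j/(4\lambda)\}\ge\delta_2\gamma_j.$$
The slab terms do not increase. The activation was already zero with probability at least $P(N(0,1)\le-1)>1/7$. Its new law therefore has density in $[1-\delta_2,1+6\delta_2]$ with respect to the old one. ∎

**Lemma 13 (Lowering the divergence).** *Under SS-GL or SS-GHS, every $q\in\mathcal Q$ admits a random $q'\in\mathcal Q$, taking finitely many values, such that $S(q')\le S(q)$ and:*

(a) *$\mathrm{KL}(q)-E\,\mathrm{KL}(q')\ge c(S(q)+1)/\Gamma_n-1$;*

(b) *for every $x$, the law of $\eta_\theta(x)$ under the mixture $Eq'$ is $\preceq_{C,Cn^{-3}}$ its law under $q$.*

*Proof.* We construct three kinds of move, each satisfying (b) and not increasing $S$. The *gain* of a move is the left side of (a). Define
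$$I_1=\sum_{r\ \rm narrow}\gamma_r\,\#\{i:\omega_r\sigma_{ri}^2\le\tfrac12\},\qquad I_2=\sum_{r\ \rm narrow}\gamma_r\omega_r\|\mu_r\|^2.$$

*Move 1: inflation.* Multiply each $\sigma_{ri}$ counted in $I_1$ by $e^{\delta_1}$. As in Case 1 above, the gain is at least $\delta_1I_1/4$.

Only the standard deviations in (11) at narrow nodes change, each by a factor in $[1,e^{2\delta_1}]$. There are at most $\kappa L+1$ such nodes. Since $(\kappa L+1)\delta_1\ell\le1$, Lemma 8(b,c) gives (b).

*Move 2: dilation.* Apply Lemma 11(a) with $\delta=\delta_1$, and multiply every $\sigma_{vi}$ by $e^{\delta_1}$. Multiply the means in the row of each wide node by $e^{\delta_1}$, and the means of its outgoing weights by $e^{-\delta_1}$. By A.1, no weight receives both operations.

In (2), the quantities $\frac12E\log T_v-\log\sigma_{vi}$ and $\omega_v\sigma_{vi}^2$ are unchanged. The term $\omega_v\mu_{vi}^2$ is unchanged at wide nodes and is multiplied by at most $e^{-2\delta_1}$ at narrow nodes. The gain is therefore at least $\delta_1I_2/4-C$.

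By homogeneity of $\psi$, the function is unchanged if we divide each wide row by $e^{\delta_1}$ and multiply the outgoing weights of that node by $e^{\delta_1}$. After this transformation, the law of the weights differs from that under $q$ only in the standard deviations of narrow rows. These are multiplied by $e^{\delta_1}$ or $e^{2\delta_1}$. So (b) follows as in Move 1.

*Move 3: random splitting.* Call a wide node $j$ *quiet* if
$$\sum_r\gamma_r\big(1\{\omega_r\sigma_{rj}^2\le\tfrac12\}+\omega_r\mu_{rj}^2\big)<\delta_3\gamma_j,\tag{12}$$
where $r$ runs over the next layer, which is narrow. The wide nodes that are not quiet satisfy
$$\sum\gamma_j\le(I_1+I_2)/\delta_3.\tag{13}$$
Fix a wide layer $l$, and let $J_l$ be the set of its quiet nodes with $\gamma_j\ge11\lambda$. The move has three steps.

1. Set $\gamma_r=0$ for nodes of layer $l+1$ with $\gamma_r<1/(2\kappa)$. Call the other nodes of that layer *kept*.
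2. Draw independent uniform signs $\xi_j$, $j\in J_l$. For every kept $r$, replace $\mu_{rj}$ by $(1+\xi_j)\mu_{rj}$.
3. Apply Lemma 12 to every $j\in J_l$ with $\xi_j=-1$.

Step 1 raises $\mathrm{KL}$ by at most $2\kappa\lambda\le1$. Since $E(1+\xi_j)^2=2$, condition (12) bounds the expected cost of step 2 by $\sum_{J_l}\delta_3\gamma_j/2$. Step 3 saves at least $\sum_{J_l}\delta_2\gamma_j/8$ in expectation. The gain is thus at least
$$\frac{\delta_2}{16}\sum_{j\in J_l}\gamma_j-1.\tag{14}$$

We check (b) one step at a time. Step 1 conditions $q$ on an event of probability at least $1/2$, so it costs a factor of two.

For step 2, note that (12) gives $\omega_r\sigma_{rj}^2>1/2$ and $\omega_r\mu_{rj}^2\le2\kappa\delta_3$ for kept $r$ and $j\in J_l$. Hence
$$|\mu_{rj}|\le\sigma_{rj}/(4\kappa\ell).$$
Condition on $h_l$, which at this stage is independent of the signs. The mean in (11) at node $r$ moves by $\sum_{J_l}\xi_j\mu_{rj}h_{lj}$. By Hoeffding's inequality, this is at most $1/(\kappa\sqrt\ell)$ standard deviations, except with probability $2n^{-8}$. Lemma 8, applied to the at most $\kappa$ kept nodes and averaged over the signs, gives domination with constants $(C,Cn^{-7})$.

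For step 3, condition on the signs, on $h_{l-1}$, and on the activations in layer $l$ that are not relaxed. Each relaxed node now has zero outgoing mean to every kept node. It therefore affects (11) only through the terms $\sigma_{rj}^2h_{lj}^2$. Lemma 9, with $U_j=h_{lj}^2$ and $c_{rj}=\sigma_{rj}^2$, gives domination with constants $(C,Cn^{-3})$.

In steps 2 and 3, the later layers apply a common kernel. Lemma 8(a) combines the three steps and proves (b).

*Choice of move.* Let $\Delta\ge0$ be the largest gain among these moves and the move $q'=q$. Then
$$I_1+I_2\le C(\Delta+1)/\delta_1,\qquad\sum_{J_l}\gamma_j\le16(\Delta+1)/\delta_2.$$
Narrow nodes contribute at most $\kappa L$ to $S(q)$. Nodes with $\gamma_j<11\lambda$ contribute at most $11n^2\lambda\le1$. Together with (13), this gives
$$S(q)+1\le\kappa L+2+\frac{C(\Delta+1)}{\delta_1\delta_3}+\frac{16L(\Delta+1)}{\delta_2}\le C\Gamma_n(\Delta+1),$$
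which is (a). ∎

## Appendix C. Proofs for SS-GL and SS-GHS

### C.1 Proof of Theorem 1

Work on the event of Lemma 10. Fix $q$, drop it from the notation, and take $q'$ from Lemma 13. Draw $\theta\sim q$ and $\theta'\sim Eq'$ independently. Put $\bar\eta'=E\eta_{\theta'}$ and $V'=E\|\eta_{\theta'}-\bar\eta\|_n^2$.

Apply Lemma 13(b) at each $x_i$ to the function $u\mapsto(u-\bar\eta(x_i))^2/(4B^2)$ on $[-B,B]$. This gives
$$nV'\le C(nV+1).\tag{15}$$
Jensen's inequality and $b''\le1$ give
$$\begin{aligned}E\mathcal N(\eta_{\theta'})-E\mathcal N(\eta_\theta)&\le E\mathcal N(\eta_{\theta'})-\mathcal N(\bar\eta)\\&\le n\langle b'(\bar\eta)-b'(\eta_0)-e,\ \bar\eta'-\bar\eta\rangle_n+nV'/2\\&\le n\sqrt{RV'}+nE|\langle e,\eta_{\theta'}-\eta_\theta\rangle_n|+nV'/2.\end{aligned}$$
By (7) and Cauchy–Schwarz, the middle term is at most
$$C\sqrt{\Lambda_0(2S+1)(nV+nV'+1)}.$$
Using (15) and $V\le R$, the whole expression is at most $C\sqrt{(nV+1)(nR+\Lambda(S+1))}$.

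Every realization of $q'$ belongs to $\mathcal Q$, so $\inf_{\mathcal Q}\mathcal L\le E\mathcal L(q')$. Lemma 13(a) now gives the theorem, with its term $-1$ absorbed in the square root. ∎

### C.2 Proofs of Theorem 2 and Corollary 3

Taylor expansion and (7) give, with constants depending only on $B$,
$$cn\|\eta_\theta-\eta_0\|_n^2-C_1\Lambda_0(s(\theta)+1)\le\mathcal N(\eta_\theta)-\mathcal N(\eta_0)\le n\|\eta_\theta-\eta_0\|_n^2+C_1\Lambda_0(s(\theta)+1).$$
The variational formula for relative entropy gives $\mathrm{kl}(\gamma)\ge\gamma\Lambda/2-\log(1+\lambda e^{\Lambda/2})$. Summing over at most $n^2$ hidden nodes,
$$\sum_v\mathrm{kl}(\gamma_v)\ge\Lambda S(q)/2-1.\tag{16}$$
If $C_0\ge4C_1$, it follows that
$$\mathcal L(q)-\mathcal N(\eta_0)-H_0\ge cnR(q)+\Lambda S(q)/4-C\Lambda.$$
Apply Lemma 11(b) to the oracle network. By (9), the left side at $q^\circ$ is at most $Cn\epsilon_n^2$. Comparing $q^*$ with $q^\circ$ and then using (8) proves (4). The upper bound in (5) follows from $V\le R$.

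Suppose that $S(q^*)<m_n/2$. Then $q^*(s(\theta)<m_n)>1/2$, and so $E_{q^*}\|\eta_\theta-\eta_0\|_2^2\ge\ell\epsilon_n^2/2$. This contradicts (4) for large $n$. Hence $S(q^*)\ge m_n/2$, and Theorem 1 with (4) gives
$$\frac{n\epsilon_n^2}{2\Lambda\rho_n}\le S(q^*)+1\le C\Gamma_n\sqrt{(nV(q^*)+1)\,n\epsilon_n^2}.$$
Squaring proves (5).

By Jensen's inequality and (4), $\|\bar\eta_{q^*}-\eta_0\|^2\le C\epsilon_n^2$ in both norms. Corollary 3 now follows from (5). ∎

### C.3 Proof of Theorem 4

The following construction arranges the cell-indexing method of [24] so that it satisfies A.1.

**Lemma 14.** *Let $f\in C^\alpha([0,1]^d)$, let $\nu$ be a probability measure on $[0,1]^d$, and let $N\ge2$. Some unclipped ReLU network approximates $f$ within $O(N^{-\alpha/d})$ outside a set of $\nu$-measure at most $N^{-2\alpha/d}$. It has $O(\log N)$ layers and weights bounded by $N^{O(1)}$. Its layers have width at most $d+9$, except for $O(1)$ nonadjacent layers of width $O(N)$. The constants depend only on $\alpha$, $d$ and $\|f\|_{C^\alpha}$.*

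*Proof.* Let $M=\lceil N^{1/d}\rceil$ and $\delta=N^{-2\alpha/d}/(dM)$. For $a\in[0,1/M]$, consider the staircase
$$J(u)=\delta^{-1}\sum_{i=0}^{M-1}\{\psi(u-a-i/M)-\psi(u-a-i/M-\delta)\}.$$
It is integer-valued outside $M$ intervals of length $\delta$. Averaging over $a$ gives a shift for which all of $J(u_1),\dots,J(u_d)$ are integers outside a set of $\nu$-measure at most $dM\delta$.

Off this set, the integer $I(u)=\sum_rJ(u_r)(M+1)^{r-1}$ identifies a box of side at most $1/M$ containing $u$. One large layer computes it. On each box, Taylor's theorem approximates $f$ within $O(M^{-\alpha})$ by a polynomial
$$C'\sum_{|\beta|<\alpha}\big(c_\beta^+(I)-c_\beta^-(I)\big)u^\beta,\qquad c_\beta^\pm(I)\in[0,1].$$
Each table $I\mapsto c_\beta^\pm(I)$ is computed by linear interpolation in one layer of width $O(N)$.

By [23, Lemma A.2], a network of width six, depth $O(\log N)$ and bounded weights maps $[0,1]^2$ into $[0,1]$ and multiplies within $N^{-\alpha/d}$. Use it to form the terms $c_\beta^\pm(I)u^\beta$ one after another. Meanwhile, $d+3$ nodes carry $u$, $I$ and two nonnegative running sums. Follow each large layer by a small layer that stores its result. ∎

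*Upper bound.* Let $N=n^{d/(2\alpha+d)}$. Apply Lemma 14 to each coordinate of $F$ in turn, with $\nu=P_X$ and smoothness $p\alpha/(d\min(\alpha,1))$. Clip the results to $[0,1]$ to obtain $\widehat F$. Then apply the lemma to $g_\vartheta$, with $\nu$ the law of $\widehat F(X)$.

Since $g_\vartheta$ is Hölder of order $\min(\alpha,1)$, the clipped composition has squared $L^2(P_X)$ error $O(N^{-2\alpha/d})$. Its small layers have width at most $2p+10$. Identity layers move the large layers to odd positions and pad the depth to $L$. The result belongs to $\mathcal F^\circ_m$ with $m=O(N)$. As $\Lambda\asymp\ell^4$, we obtain, uniformly in $\vartheta$,
$$\epsilon_n^2\le\bar\epsilon_n^2:=C\ell^4N/n.$$

*Lower bound.* By the inverse function theorem, the law of $F(X)$ dominates a positive multiple of Lebesgue measure on some dyadic cube. For large $j$, this cube supports $N_j\ge c2^{jd}$ bumps of level $j$. Condition on all signs other than theirs.

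Put $r_j=cj^{-2}2^{-j\alpha}$ with $c$ small. Two sign vectors that differ in at least $N_j/4$ places give functions more than $4r_j$ apart in $L^2(P_X)$. By Hoeffding's inequality, a fixed ball of radius $2r_j$ therefore contains $\eta_0$ with probability at most $e^{-N_j/8}$.

Choose the largest $j$ with $r_j^2>\ell\bar\epsilon_n^2$. Then $j=O(\ell)$, $r_j>n^{-2}$ and $2^{jd}\ge cN\ell^{-9d/(2\alpha)}$. Let $m+1=\lfloor c'2^{jd}/\Lambda\rfloor$ with $c'$ small. A union bound over the net of Lemma 10 gives
$$P_\vartheta\Big(\inf_{\eta\in\mathcal F_m}\|\eta-\eta_0\|_2\le r_j\Big)\le e^{C\Lambda(m+1)-N_j/8}\le e^{-N_j/16}.$$
These probabilities are summable in $n$. So, for almost every $\vartheta$ and all large $n$,
$$m_n\ge cN\ell^{-4-9d/(2\alpha)}.$$
This proves the bound on $\rho_n$. The remaining claims follow from Theorem 2, Corollary 3, (3), and the inequalities $S(q^*)\ge m_n/2$ and $n\epsilon_n^2\ge\Lambda m_n$. ∎

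## Appendix D. Proof of Theorem 5

The function $\eta_0$ uses three nodes in the first layer and one in each later hidden layer, with weights $O(n)$. Thus $\eta_0\in\mathcal F_{L+2}^\circ$ and $\rho_n\le L+3$. Corollary 3 gives the claim for SS-GL and SS-GHS.

For the other two priors, $T_v\le\bar T$ for a constant $\bar T$. Work on the event of Lemma 10. With probability tending to one, we also have $\|\eta_0\|_n^2\ge cn^{\iota-1}$, and at most $4n^\iota$ design points lie in the support of $\eta_0$.

*A competitor that ignores the signal.* Switch off all hidden nodes and give the output bias the law $N(0,n^{-4})$. Give the other output weights mean zero and variance $1/\omega_v$. Under SS-IG these other weights cost nothing.

Under regularized SS-GHS, give the global and output scale factors log-mean zero and log-variance $1/(n+1)$, and minimize the other terms of $H$. The variable $\log T_v$ is a $1$-Lipschitz function of $\log U_v$. Gaussian concentration therefore gives $E\log T_v+\log\omega_v\le2/(n+1)$, so these weights cost at most one in total.

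In both cases, comparison with this competitor yields
$$\mathcal L(q^*)\le\mathcal N(0)+H_0+C\ell.\tag{17}$$

*The cost of large weights.* Let $Z(\theta)$ be the sum of squares of the live weights. Since $y-\log y\ge y/2$, we have
$$K_{vi}\ge\frac{\mu_{vi}^2+\sigma_{vi}^2}{4\bar T}-\frac12.$$
As $K_{vi}\ge0$, we may lower-bound (1) by weighting each $K_{vi}$ further by the probability that its source is active, counting inputs and biases as active. With (3) and (16), this gives
$$\mathrm{KL}(q)-H_0\ge\frac{E_qZ}{4\bar T}+\frac{\Lambda S(q)}2-\frac{3\kappa S(q)+3}2.\tag{18}$$

*The benefit of fitting the signal.* Put $Y=1+Z+n\|\eta_\theta\|_2^2$. The Lipschitz constant of $\eta_\theta$ is at most $Z^{(L+1)/2}$. Integrating $\eta_\theta^2$ over a ball around a maximizer of $|\eta_\theta|$ gives
$$\|\eta_\theta\|_\infty^{p+2}\le CY^{1+p(L+1)/2}/n.$$
Both exponents are at most $p(L+2)=1/(2\iota)$. Since $\|\eta_\theta\|_\infty\le B$ and $Y\ge1$, it follows that $\|\eta_\theta\|_\infty\le Cn^{-2\iota}Y$. Consequently
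$$n|\langle b'(\eta_0)-b'(0),\eta_\theta\rangle_n|\le4Bn^\iota\|\eta_\theta\|_\infty\le Cn^{-\iota}Y.$$
Taylor expansion at zero and (7) now give
$$\mathcal N(\eta_\theta)-\mathcal N(0)\ge cn\|\eta_\theta\|_n^2-C_1\Lambda_0(s(\theta)+1)-Cn^{-\iota}Y.\tag{19}$$

Combining (17)–(19),
$$E_{q^*}\big[n\|\eta_\theta\|_n^2+Z+\Lambda s(\theta)\big]\le C\Lambda+Cn^{-\iota}E_{q^*}Y.$$
By (8), $E_{q^*}Y$ is at most a constant times the left side, plus $C\Lambda$. All these expectations are finite, so the last term can be absorbed for large $n$. Hence $E_{q^*}\|\eta_\theta\|^2\le C\ell^2/n$ in both norms. This bounds both $V(q^*)$ and $\|\bar\eta_{q^*}\|^2$. Since $\|\eta_0\|^2\ge cn^{\iota-1}$, the triangle inequality completes the proof. ∎
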